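# A Short Convergence Proof for the MDR Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Bunse-Gerstner's convergence theorem for the unshifted MDR algorithm for

$$Ax=\lambda Dx,$$

where $A$ is real and $D$ is nonnegative diagonal, with its zero diagonal entries first. The hypotheses are the original ones: the eigenvalues of the leading block of $A$ belonging to these zeros have distinct nonzero moduli, so do the finite eigenvalues of the problem, and two inverse eigenvector matrices have nonzero leading principal minors. The proof compares the iterates with explicit triangular matrices and computes the difference exactly. It uses no convergence theorem for the QR algorithm, and it gives a geometric rate.

## 1. INTRODUCTION

The eigenvalue problem

$$Ax=\lambda Bx,\tag{1.1}$$

with $A$ symmetric and $B$ positive semidefinite, can be treated by the MDR algorithm of Bunse-Gerstner [1]. After $B$ has been brought to a diagonal form $D$, this method applies congruences that keep $D$ diagonal. The main theorem about it [1, Theorem 4.3] does not require symmetry of $A$. Under conditions on the eigenvalues and eigenvectors, restated in Theorem 3.2 below, it asserts that the unshifted iterates tend to triangular form and identifies the limits on the diagonal.

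The proof in [1] splits the iteration into two blocks, identifies each with a QR iteration, and invokes Wilkinson's theorem [10, Chapter 8, §30]. The analytic work lies in that theorem. Its proof writes the powers of the matrix in terms of two auxiliary QR decompositions. Continuity and uniqueness of such decompositions then show that the accumulated orthogonal factors converge up to signs.

Several other approaches to the QR theorem are available. Parlett [5] uses determinants. Parlett and Poole [6] and Watkins and Elsner [9] prove that subspaces converge and then pass from subspaces to the iterates. Tyrtyshnikov [7] gives a related analysis without distances between subspaces. Zhao [11] obtains entrywise asymptotics from the Gram–Schmidt process under further nonvanishing conditions. Closest in its algebra to our argument is the work of Leite, Saldanha, and Tomei [3] and of Martínez Torres and Tomei [4]. There QR steps or Toda flows become diagonal conjugations of a lower triangular matrix, and one returns to the original matrix through a smooth chart built from the QR decomposition.

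In this paper the iterates are compared directly with triangular matrices. For each block, suitably scaled to a matrix $C$, the hypotheses supply an upper triangular $H$ which has the eigenvalues on its diagonal and satisfies

$$C^iHC^{-i}\to C.\tag{1.2}$$

The orthogonal similarity that takes $C$ to its $i$th iterate takes $C^iHC^{-i}$ to an upper triangular matrix with the same diagonal as $H$. Thus (1.2) already is the convergence statement, both on and below the diagonal. We need no limit of the transformations, no continuity or uniqueness of a decomposition, no control of signs, and no perturbation theory for subspaces or eigenvalues. The only fact quoted in the proof is that a matrix with nonzero leading principal minors has an LU decomposition.

The block splitting and the diagonal scaling are taken from [1]. The triangular structure of the transformed powers is due to Francis [2], and the use of an LU decomposition of the inverse eigenvector matrix follows Wilkinson [10]. Our contribution is the comparison based on (1.2), which we have not found in the literature.

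Section 2 defines the MDR reduction and derives its block structure. Section 3 proves the theorem. Section 4, which the proof does not use, discusses the hypotheses and gives an example.

## 2. MDR REDUCTION

Let $A$ be a real $n\times n$ matrix and let $D=\operatorname{diag}(d_1,\dots,d_n)\ge0$. We call the $d_s$ *weights*. The reduction of [1] annihilates the entries of $A$ below the diagonal in the order

$$(j,p)=(2,1),\dots,(n,1),(3,2),\dots,(n,n-1).$$

At step $(j,p)$, let $x=a_{pp}$ and $y=a_{jp}$ be the current entries. If $y=0$, nothing is done. Otherwise rows $p$ and $j$ are premultiplied by the following $2\times2$ matrix $N$, and $\operatorname{diag}(d_p,d_j)$ is replaced by $N\operatorname{diag}(d_p,d_j)N^T$.

**Case 1:** $x=0$. The rows of $N$ are $(0,\operatorname{sgn}y)$ and $(\operatorname{sgn}y,0)$.

**Case 2:** $x\ne0$, $d_p=d_j=0$. The rows are $(x,y)$ and $(-y,x)$, scaled to unit Euclidean length.

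**Case 3:** $x\neq0$, $d_p+d_j>0$. The rows are $(d_jx,d_py)$ and $(-y,x)$, scaled to unit Euclidean length.

In each case $N$ is nonsingular, annihilates $y$, and keeps $D$ diagonal. Since the rows of $N$ have unit length, each new weight is a convex combination of the two old ones. The product $M^T$ of all the steps therefore satisfies

$$M^TA=R\ \text{ upper triangular},\qquad M^TDM=D'\ \text{ diagonal},\qquad \|D'\|_2\le\|D\|_2.\tag{2.1}$$

Row signs may be changed to make the diagonal of $R$ nonnegative. This affects none of our arguments.

We partition all $n\times n$ matrices after row and column $k$, where $0\le k\le n$. Statements about empty blocks are to be omitted.

**Lemma 2.1.** *Suppose that exactly the first $k$ weights of $D$ vanish and that $A_{11}$ is nonsingular. Then exactly the first $k$ weights of $D'$ vanish, $M_{21}=0$, and $M_{11}$ is orthogonal.*

*Proof.* We show that every step preserves two properties: exactly the first $k$ weights vanish, and the first $k$ rows of the accumulated transformation are $[\,G\ \ 0\,]$ with $G$ orthogonal.

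A step with $j\le k$ is orthogonal and acts on two zero weights. A step with $p>k$ leaves the first $k$ rows alone and keeps its two weights positive.

Now let $p\le k<j$. The current leading block $GA_{11}$ is nonsingular, and its first $p$ columns have already been cleared below the diagonal. Hence $x\ne0$, and Case 3 applies with $d_p=0$. The first row of $N$ is $(\pm1,0)$, and the new weights are $0$ and $d_jx^2/(x^2+y^2)>0$. ∎

## 3. MDR ALGORITHM

**MDR algorithm (basic form).** Put $A_1=A$ and $D_1=D$. For $i=1,2,\dots$, obtain $M_i$ and $R_i$ from the reduction of $(A_i,D_i)$, and set

$$M_i^TA_i=R_i,\qquad D_{i+1}=M_i^TD_iM_i,\qquad A_{i+1}=R_iM_i.\tag{3.1}$$

The following lemma contains the whole convergence argument. It depends only on the relations (3.1), and not on how $M_i$ is constructed.

**Lemma 3.1.** *Let real $m\times m$ matrices satisfy (3.1), with every $R_i$ upper triangular and every $D_i$ positive diagonal. Put $C_i=D_i^{-1/2}A_iD_i^{-1/2}$. Suppose that*

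$$C_1=Z\Lambda Z^{-1},\qquad \Lambda=\operatorname{diag}(\mu_1,\dots,\mu_m),\qquad |\mu_1|>\dots>|\mu_m|>0,$$

*and that the leading principal minors of $Z^{-1}$ are nonzero. Then there are upper triangular matrices $H_i$, each with diagonal $\mu_1,\dots,\mu_m$, such that*

$$C_i-H_i=O(\rho^i),\qquad \rho=\max_s|\mu_{s+1}/\mu_s|\quad(\rho=0\text{ if }m=1).$$

*Proof.* Write $C=C_1$ and $Z^{-1}=LU$, with $L$ lower and $U$ upper triangular. The matrix

$$H=U^{-1}\Lambda U=Z(L\Lambda L^{-1})Z^{-1}$$

is upper triangular with diagonal $\mu_1,\dots,\mu_m$. The matrix $E=\Lambda-L\Lambda L^{-1}$ is strictly lower triangular, and $\Lambda^iE\Lambda^{-i}$ has entries $e_{st}(\mu_s/\mu_t)^i$. Hence

$$C-C^iHC^{-i}=Z(\Lambda^iE\Lambda^{-i})Z^{-1}=O(\rho^i).\tag{3.2}$$

Put $Q_0=I$ and $Q_i=D_1^{1/2}M_1\cdots M_iD_{i+1}^{-1/2}$. Since $A_{i+1}=M_i^TA_iM_i$, substitution of (3.1) gives

$$Q_i^TQ_i=I,\qquad Q_i^TCQ_i=C_{i+1},\qquad Q_i^TCQ_{i-1}=D_{i+1}^{-1/2}R_iD_i^{-1/2}.$$

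Thus

$$T_i=Q_i^TC^i=(Q_i^TCQ_{i-1})\cdots(Q_1^TCQ_0)$$

is nonsingular and upper triangular. So $H_{i+1}=T_iHT_i^{-1}$ is upper triangular with the same diagonal as $H=:H_1$, and

$$C_{i+1}-H_{i+1}=Q_i^T\,(C-C^iHC^{-i})\,Q_i.\tag{3.3}$$

As $Q_i$ is orthogonal, (3.2) and (3.3) have the same spectral norm. ∎

We write $a_{st}^{(i)}$ for the entries of $A_i$, $d_s^{(i)}$ for the weights of $D_i$, and $\hat D_i$ for the trailing block of $D_i$. Conditions (a) and (b) below are (4.2) and (4.4) of [1].

**Theorem 3.2** (Convergence of the MDR algorithm). *Let $A$ be a real $n\times n$ matrix, and let $D$ be nonnegative diagonal with exactly its first $k$ weights zero. Suppose that the eigenvalues $\alpha_s$ of $A_{11}$ and the finite eigenvalues $\lambda_s$ of $Ax=\lambda Dx$ satisfy*

$$|\alpha_1|>\dots>|\alpha_k|>0,\qquad|\lambda_{k+1}|>\dots>|\lambda_n|>0.$$

*Assume further that*

(a) *$A_{11}=X\operatorname{diag}(\alpha_1,\dots,\alpha_k)X^{-1}$, where the leading principal minors of $X^{-1}$ are nonzero;*

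(b) *$\hat D_2^{-1/2}A_{22}^{(2)}\hat D_2^{-1/2}=Y\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n)Y^{-1}$, where the leading principal minors of $Y^{-1}$ are nonzero.*

*Then, as $i\to\infty$,*

$$a_{st}^{(i)}\to0\quad(s>t),\qquad a_{ss}^{(i)}\to\alpha_s\quad(s\le k),\qquad \frac{a_{ss}^{(i)}}{d_s^{(i)}}\to\lambda_s\quad(s>k).$$

*All the errors are $O(\rho^i)$, where $\rho<1$ is the largest of the ratios $|\alpha_{s+1}/\alpha_s|$ and $|\lambda_{s+1}/\lambda_s|$, or $0$ if there are none.*

*Proof.* We drop the index $i$ from the blocks of $M_i$ and $R_i$. Lemma 2.1 applies to $(A_1,D_1)$. Whenever it applies to $(A_i,D_i)$, the matrices $M_i$ and $A_{i+1}=R_iM_i$ are block upper triangular, and

$$M_{11}^TA_{11}^{(i)}=R_{11},\qquad I=M_{11}^TM_{11},\qquad A_{11}^{(i+1)}=R_{11}M_{11}.\tag{3.4}$$

In particular $A_{11}^{(i+1)}$ is nonsingular, so the lemma applies at every step.

For $i\ge2$ we have $A_{21}^{(i)}=0$, so the $(2,1)$ block of $M_i^TA_i=R_i$ reads $M_{12}^TA_{11}^{(i)}=0$. Hence $M_{12}=0$, and

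$$M_{22}^TA_{22}^{(i)}=R_{22},\qquad \hat D_{i+1}=M_{22}^T\hat D_iM_{22},\qquad A_{22}^{(i+1)}=R_{22}M_{22}.\tag{3.5}$$

Both (3.4) and (3.5) are instances of (3.1) with positive weights. By (a), Lemma 3.1 applies to $(A_{11}^{(i)},I)$, $i\ge1$, and gives the assertions for the leading block. By (b), it applies to $(A_{22}^{(i)},\hat D_i)$, $i\ge2$, and gives

$$a_{ss}^{(i)}/d_s^{(i)}=\lambda_s+O(\rho^i)\quad(s>k),\qquad a_{st}^{(i)}=\big(d_s^{(i)}d_t^{(i)}\big)^{1/2}\,O(\rho^i)\quad(s>t>k).$$

The weights are bounded by (2.1), and $A_{21}^{(i)}=0$ for $i\ge2$. This completes the proof. ∎

## 4. REMARKS AND AN EXAMPLE

**Remark 4.1.**

(1) Condition (b) restricts only the minors. Indeed, $\hat D_2$ is positive by Lemma 2.1. Also $M_1^T(A-\lambda D)M_1$ is block triangular, with diagonal blocks the nonsingular matrix $A_{11}^{(2)}$ and $A_{22}^{(2)}-\lambda\hat D_2$. So the matrix in (b) always has the eigenvalues $\lambda_{k+1},\dots,\lambda_n$.

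(2) Condition (b) can be checked on the original data. Put $S=A_{22}-A_{21}A_{11}^{-1}A_{12}$. For $i=1$, the $(2,1)$ block of $M_1^TA=R_1$ gives $M_{12}^T=-M_{22}^TA_{21}A_{11}^{-1}$. Hence (3.5) also holds for $i=1$, with $S$ in place of $A_{22}^{(1)}$.

In the notation of Lemma 3.1 we have $C_{i+1}=T_iC_1T_i^{-1}$. Replacing $Z^{-1}$ by $Z^{-1}T_i^{-1}$ multiplies its leading principal minors by nonzero numbers. Therefore (b) is equivalent to the same condition on $\hat D_1^{-1/2}S\hat D_1^{-1/2}$.

(3) Conditions (a) and (b) only fix the order of the limits. Every nonsingular matrix has a Bruhat decomposition $Z^{-1}=L\Pi U$, with $L$ lower triangular, $\Pi$ a permutation matrix, and $U$ upper triangular (see e.g. [8]). Take

$$H=U^{-1}(\Pi^T\Lambda\Pi)U.$$

Then still $H=Z(L\Lambda L^{-1})Z^{-1}$, and the proof of Lemma 3.1 goes through with the diagonal $\Pi^T\Lambda\Pi$. Without (a) and (b), the conclusions of Theorem 3.2 thus hold after a permutation of the $\alpha_s$ and a permutation of the $\lambda_s$.

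If a leading principal minor of $Z^{-1}$ vanishes, then $\Pi\ne I$. So, under the other hypotheses, (a) and (b) are also necessary for the stated order. For the QR algorithm this reordering is classical [10, Chapter 8, §31].

**Example 4.2.** Let

$$A=\begin{bmatrix}1&1&0\\1&4&1\\0&1&3\end{bmatrix},\qquad D=\operatorname{diag}(0,1,1),\qquad\text{so that}\quad S=\begin{bmatrix}3&1\\1&3\end{bmatrix}.$$

Here $\alpha_1=1$, $\lambda_2=4$, $\lambda_3=2$, and $\rho=\tfrac12$. By Remark 4.1(2), the trailing iteration may be started at $(S,I)$. Since $Q_i^TS^i$ is upper triangular, the first column of $Q_i$ is parallel to $2^i(1,1)^T+(1,-1)^T$. Forming $Q_i^TSQ_i$, we obtain for $i\ge1$

$$\frac{a_{22}^{(i+1)}}{d_2^{(i+1)}}=4-\frac{2}{4^i+1},\qquad \frac{|a_{32}^{(i+1)}|}{\big(d_2^{(i+1)}d_3^{(i+1)}\big)^{1/2}}=\frac{2^{i+1}}{4^i+1}.$$

From the second iteration on, the two positive weights are combined only with each other, so they stay bounded away from zero. The rate $\rho$ of Theorem 3.2 is therefore attained in this example.
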